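\documentclass[10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd,url}
\newcommand{\range}[2]{\llbracket #1;#2 \rrbracket}

\title{The Maximum Matrix Contraction problem in general position and on random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Maximum Matrix Contraction problem} asks to merge consecutive lines and columns of a binary matrix, without merging two ones, so as to create as many pairs of neighboring ones as possible. If the $n$ ones come from points in general position, aligning them all gives $n-1$ pairs and a $4$-approximation. We prove that this ratio is optimal unless P = NP: for every fixed $\varepsilon>0$, it is NP-hard to tell whether the optimum is at least $(4-\varepsilon)n$ or at most $(1+\varepsilon)n$. The proof uses the Unique Games Theorem, from a 2026 preprint. Without it, we obtain $2-\varepsilon$ in place of $4-\varepsilon$. The main ingredient is an explicit family of permutation matrices with optimum $n+O(n^{0.993})$. We also find the order of the expected optimum of a square matrix with i.i.d.\ entries and at least two expected ones, and prove that the LCL heuristic of Watel and Poirion attains this order.
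\end{abstract}

\section{Introduction}

Consider $n$ dots placed in distinct entries of an array. We may merge two consecutive lines, or two consecutive columns, as long as no entry receives two dots. We want to end with as many pairs of dots as possible in entries that touch by a side or by a corner. The number of such pairs is called the density. This is the Maximum Matrix Contraction problem (MMC) of Watel and Poirion \cite{WP}. They proved that it is NP-complete and $O(\sqrt n)$-approximable, and asked whether a constant ratio or an approximation scheme can be achieved.

\paragraph{Motivation.}
Two classes of instances play a special role in \cite{WP}. The first comes from the application to wind farms, in which any two sites are initially separated both horizontally and vertically. The instance is then a permutation matrix. The hardness proof of \cite{WP} does not apply to this class, since it forbids contractions by putting several dots on one line. In fact, all the dots can now be aligned, and Watel and Poirion observed that their simplest heuristic, LCL, has asymptotic ratio $4$ for this reason. Such a solution ignores one of the two coordinates, so one would expect that it can be improved.

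The second class consists of random matrices. The heuristics perform very well on them in the experiments of \cite{WP}, but no guarantee better than $O(\sqrt n)$ is proved there.

\paragraph{Contributions.}
Our main result is that $4$ is the exact approximation threshold for permutation matrices. Even when the dots can be packed into solid squares of total density $(4-\varepsilon)n$, it is NP-hard to reach density $(1+\varepsilon)n$. This statement relies on the Unique Games Theorem \cite{UGT}, a recent preprint. Using only earlier published results, our reduction excludes every constant ratio below $2$, and thus any approximation scheme, unless P = NP.

The main result requires permutations on which \emph{no} contraction is much better than a single line. We construct them, and show that the least optimum of a permutation matrix of size $n$ is between $n+\Omega(n^{1/4})$ and $n+O(n^{0.993})$.

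For a random $p\times p$ matrix with $\nu\ge2$ expected ones, we prove that the expected optimum has order $\min(\nu,\nu^{1/2}p^{1/4})+\nu^2/p^2$, and that LCL is within an absolute constant factor of it in expectation.

The feasible solutions of MMC are those of the problem of separating points by axis-parallel lines \cite{CDKW}, a special case of rectangle stabbing. The closest hardness result is due to Elbassioni, Gajjala and Ray \cite{EGR}, who deduce from the Unique Games Theorem that the ratio $2$ is optimal for stabbing squares. As in stabbing problems, we use small rectangles to force a choice between a horizontal and a vertical line. However, a bound on the number of lines does not bound the density, and we need different gadgets to control it. Separation of random points by lines was studied by Har-Peled and Jones \cite{HJ}, also with the number of lines as objective.

Section~\ref{sec:def} contains the definitions. We build permutations of low density in Section~\ref{sec:low} and use them in the reduction of Section~\ref{sec:red}. The approximation threshold is deduced in Section~\ref{sec:apx}. Section~\ref{sec:rand} deals with random matrices.

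\section{Problem definition}
\label{sec:def}

As in \cite{WP}, a line of a matrix is a row, and $\range{a}{b}$ is the set of integers from $a$ to $b$.

\begin{definition}
A \emph{contraction} of a binary matrix $M$ partitions the lines into groups of consecutive lines, does the same for the columns, and replaces each block by the sum of its entries. It is \emph{valid} if the result is binary. Its \emph{density} is then the number of pairs of ones that are adjacent horizontally, vertically or diagonally.
\end{definition}

\begin{problem}
(MMC) Given a binary matrix $M$ with $n\ge1$ ones, find a valid contraction of maximum density. This maximum is denoted by $d^*(M)$.
\end{problem}

A finite set $S\subset\mathbb R^2$ is in \emph{general position} if its abscissas are distinct and its ordinates are distinct. Replacing the coordinates by their ranks gives a permutation matrix, whose optimum we denote by $d^*(S)$.

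\begin{definition}
A \emph{grid} for $S$ is a pair $(X,Y)$ of finite sets of reals, called \emph{cuts}, such that $X$ avoids the abscissas of $S$ and $Y$ avoids its ordinates. A cut of $X$ (resp.\ $Y$) \emph{separates} two points if it lies between their abscissas (resp.\ ordinates). The grid is \emph{valid} if any two points are separated by some cut. Two points are \emph{neighbors} if they are separated by at most one cut of $X$ and at most one cut of $Y$.
\end{definition}

If several cuts lie between the same two consecutive coordinates, keeping only one preserves validity and all neighbor pairs. Hence $d^*(S)$ is the maximum number of neighbor pairs in a valid grid. We often use two facts about a valid grid: every point has at most $8$ neighbors, and every subset $S'\subseteq S$ contains at most $d^*(S')$ neighbor pairs.

\begin{example}
The points $(Li+j,Lj+i)$, for $i,j\in\range{0}{L-1}$, are in general position. Cutting both axes just before each multiple of $L$ gives a solid $L\times L$ square, of density $4L^2-6L+2$.
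\end{example}

The LCL heuristic \cite{WP} scans the lines from last to first and performs each contraction that is valid. It then does the same with the columns. It runs a second time, starting with the columns, and returns the better result. The next lemma is essentially Remark~1 of \cite{WP}.

\begin{lemma}
\label{lem:lcl}
If $M$ has at most one $1$ per line, then LCL returns a density of at least $n-1$, and $d^*(M)\le4(n-1)$.
\end{lemma}
\begin{proof}
The second run merges all the columns and then absorbs the empty lines. This leaves $n$ consecutive ones. In any valid contraction, a one has at most four neighbors that come after it in reading order, and the last one has none. \qed
\end{proof}

\section{Permutations of low density}
\label{sec:low}

This section shows that the lower bound $n-1$ of Lemma~\ref{lem:lcl} can be asymptotically equal to the optimum. We first need a way to force many cuts with few points. We use the classical expansion of point-line incidence graphs (see \cite{Alon}), with a numbering chosen to obtain property (iii).

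\begin{lemma}
\label{lem:exp}
For every integer $L\ge25$, one can compute in time polynomial in $L$ a set $E_L\subseteq\range{0}{L-1}^2$ such that:
\begin{enumerate}
\item[(i)] $|E_L|\le2L^{3/2}$;
\item[(ii)] $E_L$ meets $A\times B$ for all $A,B\subseteq\range{0}{L-1}$ of size at least $5L^{3/4}$;
\item[(iii)] two distinct elements of $E_L$ differ by at least $2$ in some coordinate.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a prime $k$ with $\sqrt L\le k\le2\sqrt L$. Write $i=ka+b$ and $j=kc+e$ with $a,b,c,e\in\range{0}{k-1}$, and call $i$ and $j$ incident if $e\equiv ac+2b \pmod k$. Let $E_L$ consist of the incident pairs with $i,j<L$ and $b,e\ne0$. Each $i$ is incident to at most $k$ values of $j$, which gives (i).

For (ii), remove the multiples of $k$ from $A$ and $B$. Both sets still have more than $k^{3/2}$ elements. Let $j$ be uniform in $\range{0}{k^2-1}$. It is incident to a given $i$ with probability $1/k$, and to two given values with probability at most $1/k^2$. The number of elements of $A$ incident to $j$ thus has mean $|A|/k$ and variance at most $|A|/k$. By Chebyshev's inequality, it is zero for at most $k^3/|A|<|B|$ values of $j$.

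For (iii), suppose that $(i,j),(i',j')\in E_L$ differ by at most $1$ in each coordinate. Since the last digits are nonzero, $a=a'$ and $c=c'$. Then $(e-e')-2(b-b')$ is a multiple of $k\ge5$ of absolute value at most $3$, so it is zero. This forces $b=b'$ and $e=e'$. \qed
\end{proof}

\begin{definition}
A \emph{lane} is an open interval divided into three open intervals of equal length. From left to right, they are its \emph{gate of type $0$}, its \emph{gate of type $1$} and its \emph{body}. A \emph{guard} on two gates $(g,g')$ is a pair of points, one in the interior of the lower left quarter of $g\times g'$ and one in the interior of its upper right quarter.
\end{definition}

If there is a guard on $(g,g')$, then in every valid grid $X$ meets $g$ or $Y$ meets $g'$. Conversely, a cut at the midpoint of either gate separates the two points of the guard. If $X$ meets both gates of a lane, a point with abscissa in its body has no neighbor to the left of the lane. Guards will always be given coordinates used by no other point.

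\begin{lemma}
\label{lem:chain}
Let $z_1,\dots,z_W$ be points that increase in both coordinates. In a valid grid, let $c_t$ be the number of cuts of $Y$ separating $z_t$ and $z_{t+1}$. Then the number of neighbor pairs is at most $\sum_{t=1}^{W-1}\varphi(c_t)$, where $\varphi(0)=1$, $\varphi(1)=3$ and $\varphi(c)=0$ for $c\ge2$.
\end{lemma}
\begin{proof}
Every step with $c_t=0$ crosses a cut of $X$. So a neighbor pair that is not separated by $Y$ is a pair $(z_t,z_{t+1})$ with $c_t=0$. Any other neighbor pair has the form $(z_{t-i},z_{t+1+j})$ with $i,j\ge0$, where $c_t=1$ and the other $i+j$ steps cross no cut of $Y$. Hence $i+j\le1$, which leaves three choices for each such $t$. \qed
\end{proof}

Compared with a single line, a step can gain $2$ if it crosses one cut, and it loses $1$ if it crosses more. We now mix steps of many lengths, so that the gain at each length is paid for by the loss at the next ones.

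\begin{theorem}
\label{th:low}
For every $n$, one can compute in time polynomial in $n$ a permutation matrix $M$ of size $n$ with $d^*(M)\le n+O(n^{0.993})$.
\end{theorem}
\begin{proof}
We may assume that $n$ is large. Set
\[
R=\Big\lfloor\frac{\log_{10}n}{10}\Big\rfloor,\qquad w_s=5^s6^{R-s}\ \ (1\le s\le R),\qquad w=\sum_{s=1}^Rw_s,
\]
\[
\Lambda=3\cdot4^{R-1}w,\qquad W=\Big\lfloor\frac{\sqrt{n-n^{0.99}}}{\Lambda}\Big\rfloor,\qquad H=3\cdot4^{R-1}W,\qquad \ell=wH=\Lambda W.
\]
We have $\Lambda=O(24^R)=O(n^{0.14})$, and so $n^{0.99}\le n-\ell^2=O(n^{0.99})$.

\paragraph{Construction.}
For each $s$, partition $\range{0}{H-1}$ into arithmetic progressions with $W$ terms and difference $3\cdot4^{s-1}$. This is possible because $3\cdot4^{s-1}W$ divides $H$. Take $w_s$ copies of this partition. Altogether we get a list $\mathcal P$ of $\Lambda$ progressions, in which copies are regarded as distinct. Let $A$ be the set of pairs $(P,h)$ with $P\in\mathcal P$ and $h\in P$, and write $h(a)$ for the second component of $a\in A$. Note that $|A|=\ell$.

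For each $a\in A$ and $P\in\mathcal P$, choose a lane inside $(h(a),h(a)+1)$, so that these $K=\ell\Lambda$ lanes are pairwise disjoint. In the body of this lane, choose numbers $\xi(a,(P,h))$, for $h\in P$, that increase with $h$. The \emph{main points} are the $\ell^2$ points
\[
z(a,b)=\big(\xi(a,b),\,\xi(b,a)\big),\qquad a,b\in A.
\]
They are in general position, and their set is invariant under the exchange of the axes. The \emph{chain} $(a,P)$ consists of the points $z(a,(P,h))$ with $h\in P$. Its abscissas lie in one lane, and its point of index $h$ has ordinate in $(h,h+1)$. Thus a chain increases in both coordinates.

Number the gates $g_0,\dots,g_{2K-1}$, and put a guard on $(g_i,g_j)$ for each $(i,j)\in E_{2K}$. This adds $O(K^{3/2})=O(n^{0.96})$ points. Finally, add arbitrary points in general position until there are $n$ points.

\paragraph{Pairs outside the chains.}
Fix a valid grid. Only $O(n^{0.99})$ neighbor pairs contain a point that is not a main point. By Lemma~\ref{lem:exp}(ii), one of $X$ and $Y$ misses fewer than $5(2K)^{3/4}$ gates. It remains to count pairs of main points, so by symmetry we may assume that it is $X$.

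If two neighbors belong to different chains, then $X$ misses a gate of the lane of the rightmost one. As $WK=\ell^2$ and $K\ge\ell$, the number of these pairs is $O(WK^{3/4})=O(n^{7/8})$.

\paragraph{Pairs inside the chains.}
Let $Y^*=(Y\cap[0,H))+H\mathbb Z$. For $h\in\mathbb Z$ and $0\le s\le R$, let $\chi_s(h)$ be $1$ if $Y^*$ meets $[h,h+4^s)$ and $0$ otherwise. Put $N_s=\sum_{h=0}^{H-1}\chi_s(h)$. Fix $s\ge1$, let $e=4^{s-1}$, and define
\[
\psi(h)=1+5\chi_s(h)-3\chi_{s-1}(h+1)-3\chi_{s-1}(h+1+e).
\]
The intervals defining the last two terms are disjoint and contained in $[h+1,h+3e)$, so $\psi(h)\ge0$. Suppose that a chain has a step from index $h$ to index $h+3e$, crossing $c$ cuts of $Y$. We claim that $\varphi(c)\le\psi(h)$.
\begin{itemize}
\item If $\chi_s(h)=0$, then $\psi(h)=1$. Both ordinates lie in $[h,h+4e)$, so $c=0$.
\item If the last two indicators are both $1$, then $\psi(h)=0$. Their intervals lie between the two ordinates, so $c\ge2$.
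\item Otherwise, $\psi(h)\ge3$.
\end{itemize}
Now fix $a\in A$ and one copy of the partition with difference $3e$. Each $h$ starts at most one step in the corresponding chains. By Lemma~\ref{lem:chain} and the periodicity of $Y^*$, these chains contain at most
\[
\sum_{h=0}^{H-1}\psi(h)=H+5N_s-6N_{s-1}
\]
neighbor pairs. Since $6w_{s+1}=5w_s$, the sum over all chains telescopes:
\[
\ell\sum_{s=1}^Rw_s(H+5N_s-6N_{s-1})\le\ell\,(wH+5w_RH)\le\ell^2\Big(1+6\,(5/6)^R\Big).
\]
The last inequality uses $w\ge w_1$. As $(5/6)^R=O(n^{-0.007})$, the theorem follows. \qed
\end{proof}

We have not optimized the exponent. The next result shows that an error term of polynomial size is unavoidable.

\begin{theorem}
\label{th:excess}
Given a permutation matrix of size $n\ge3$, one can find in polynomial time a valid contraction of density at least $n+\frac14n^{1/4}-3$.
\end{theorem}
\begin{proof}
Let the points be $z_i=(i,\pi(i))$ for $i\in\range{1}{n}$. For $i\le n-2$, let $D_i$ be the difference between the largest and the smallest ordinate of $z_i,z_{i+1},z_{i+2}$. For $s\in\range{1}{n}$, set $T(s)=|\{i:D_i>s\}|$ and $F(s)=\sum_i\min(D_i,s)$.

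Put a cut of $X$ between any two consecutive abscissas. Let $Y$ consist of the numbers $h+\frac12$, with $h\in\range{1}{n}$ in a random residue class modulo $s$. At least $n-2-T(s)$ of the pairs $(z_i,z_{i+1})$ are neighbors.

If $D_i\le s$, then with probability $D_i/s$ exactly one cut of $Y$ crosses the $i$-th triple. This cut separates two consecutive points of the triple. Deleting the cut of $X$ between them makes $z_i$ and $z_{i+2}$ neighbors. Do this for all such $i$ in a random residue class modulo $3$. These triples are disjoint, so the grid remains valid. Its expected density is at least
\[
n-2+\tfrac13\big(F(s)/s-4T(s)\big).
\]
Let $g=\max_s\,(F(s)/s-4T(s))$. By trying all choices, we reach density at least $n-2+g/3$.

Since $T(n)=0$, we have $0<F(n)\le gn$. Let $\Phi(s)=F(s)+gs/3$. For $s<n$,
\[
\Phi(s+1)-\Phi(s)=T(s)+\frac g3\ge\frac{F(s)}{4s}-\frac g4+\frac g3=\frac{\Phi(s)}{4s}.
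\]
As $1+\frac1{4s}\ge(1+\frac1s)^{1/4}$, we obtain $\frac43gn\ge\Phi(n)\ge n^{1/4}\Phi(1)\ge n^{1/4}(n-2)$. Hence $g/3\ge\frac14n^{1/4}-1$. \qed
\end{proof}

\section{Complexity}
\label{sec:red}

For a graph $G$ with node set $V$, let $\beta(G)\,|V|$ be the maximum number of nodes of an induced bipartite subgraph. This section relates MMC to $\beta(G)$, without any complexity assumption.

\begin{theorem}
\label{th:red}
For every fixed $\varepsilon>0$, one can transform in polynomial time a graph $G$ into a permutation matrix $M$, of some size $n$, such that
\[
4\beta(G)-\varepsilon\ \le\ \frac{d^*(M)}n\ \le\ 1+3\beta(G)+\varepsilon .
\]
\end{theorem}
\begin{proof}
The idea is to represent a node by squares of points. A square becomes solid if we cut one type of gate, and the type encodes a color. Guards enforce a proper coloring. If both types are cut on one axis, the square falls apart into copies of the permutation of Theorem~\ref{th:low}, and it has only about one neighbor pair per point.

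\paragraph{Construction.}
Make $m=\lceil12/\varepsilon\rceil$ copies of each node, and number all the copies from $0$ to $U-1$, where $U=m|V|$. Let $L=CU^2$, for a large integer $C$ depending only on $\varepsilon$. Let $\sigma$ be the permutation of $\range{0}{L-1}$ given by Theorem~\ref{th:low}.

On both axes, the \emph{block} of copy $u$ is the interval $(uL,(u+1)L)$. It contains the $L$ lanes $(uL+i,uL+i+1)$, for $i\in\range{0}{L-1}$. Let $g(u,i,\alpha)$ be the gate of type $\alpha$ of the $i$-th lane, and choose numbers $t_{u,i,0}<\dots<t_{u,i,L-1}$ in its body. The \emph{square} of $u$ is
\[
S_u=\big\{(t_{u,i,\sigma(j)},\ t_{u,j,\sigma(i)}) : i,j\in\range{0}{L-1}\big\}.
\]
Fixing $i$, or fixing $j$, gives a subset of $L$ points that we call a \emph{slice}. The matrix of a slice is that of $\sigma$ or its transpose, so its optimum is at most $L+O(L^{0.993})$.

To some ordered pairs $(u,u')$ of distinct copies, we assign a \emph{forbidden pattern} $(\alpha,\alpha')$ as follows.
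\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|c|c|}
\hline
 & $u<u'$ & $u>u'$\\
\hline
copies of the same node & $(0,1)$ & $(1,0)$\\
copies of adjacent nodes & $(0,0)$ & $(1,1)$\\
\hline
\end{tabular}
\end{center}
For each such pair and each $(i,j)\in E_L$, put a guard on $(g(u,i,\alpha),g(u',j,\alpha'))$. The matrix $M$ is that of the resulting point set. There are at most $4U^2L^{3/2}$ guard points, so
\[
UL^2\le n\le UL^2\big(1+4UL^{-1/2}\big).
\]

\paragraph{Lower bound.}
Properly color a largest induced bipartite subgraph with $0$ and $1$, and give each copy the color of its node, if any. We use the same cuts on both axes. We cut between consecutive blocks, and at the midpoint of every gate $g(u,i,\alpha)$ unless $u$ has color $\alpha$.

Let us check validity. Two points are separated if their abscissas, or their ordinates, lie in different blocks. Each lane has a cut in at least one gate, so the points of a square are pairwise separated. It remains to consider the guards of one ordered pair $(u,u')$. The colors of $u$ and $u'$ never form the forbidden pattern, so the two points of each guard are separated. By Lemma~\ref{lem:exp}(iii), two different guards have a whole lane between them on one of the axes, and this lane contains a cut.

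The square of each colored copy becomes a solid $L\times L$ square. Therefore $d^*(M)\ge\beta(G)\,U(4L^2-6L)$, which is at least $(4\beta(G)-\varepsilon)n$ if $C$ is large.

\paragraph{Upper bound.}
Fix a valid grid. Call a copy $u$ \emph{open} if there are $\alpha,\alpha'\in\{0,1\}$ such that $X$ misses at least $5L^{3/4}$ of its gates of type $\alpha$, and $Y$ misses at least $5L^{3/4}$ of its gates of type $\alpha'$. Choose one such pair $(\alpha,\alpha')$ as the \emph{label} of $u$.

If $u$ and $u'$ are open, then the first entry of the label of $u$ and the second entry of the label of $u'$ do not form the forbidden pattern of $(u,u')$. Otherwise Lemma~\ref{lem:exp}(ii) would give a guard whose points are not separated. By the first row of the table, each node has at most one copy labeled $(0,1)$ and at most one copy labeled $(1,0)$. By the second row, the nodes with a copy labeled $(0,0)$ form an independent set, and so do the nodes with a copy labeled $(1,1)$. The union of these two sets induces a bipartite subgraph. Hence at most $\beta(G)U+2|V|$ copies are open.

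Every square contains at most $4L^2$ neighbor pairs. Suppose that $u$ is not open. Then one of $X$ and $Y$, say $X$, meets both gates of all but at most $10L^{3/4}$ lanes of $u$. Split $S_u$ into $L$ slices according to the lane of the abscissa. If two neighbors lie in different slices, the rightmost one is in an exceptional lane. So the number of neighbor pairs in $S_u$ is at most
\[
L\big(L+O(L^{0.993})\big)+8L\cdot10L^{3/4}=L^2+O(L^{1.993}).
\]

Next, for each $u\ge1$, choose a point $o_u$ off the cuts, above and to the right of $S_0,\dots,S_{u-1}$, and below and to the left of the other squares. Two neighbors from different squares have some $o_u$ in their bounding box. Given $o_u$, each of them lies in one of four cells of the grid. So there are at most $16U$ such pairs. Finally, at most $32U^2L^{3/2}$ pairs contain a guard point. Adding all these bounds and dividing by $n\ge UL^2$, we get
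\[
\frac{d^*(M)}n\le1+3\beta(G)+\frac6m+O\big(L^{-0.007}+UL^{-1/2}\big).
\]
This is at most $1+3\beta(G)+\varepsilon$ if $C$ is large. \qed
\end{proof}

\section{Approximability}
\label{sec:apx}

For an integer $k$ and a small $\gamma>0$, let $\mathrm{Gap}(k,\gamma)$ be the problem of distinguishing the following two kinds of graphs:
\begin{itemize}
\item graphs with $k$ disjoint independent sets, each of size at least $(\frac1k-\gamma)|V|$;
\item graphs in which every independent set has size at most $\gamma|V|$.
\end{itemize}
We use two known results, each valid for every small fixed $\gamma>0$.

First, $\mathrm{Gap}(4,\gamma)$ is NP-hard. This is a consequence of the 2-to-2 Games Theorem, whose proof was completed by Khot, Minzer and Safra \cite{KMS}, through the reduction of Dinur, Mossel and Regev \cite{DMR}.

Second, Bansal and Khot \cite{BK} proved that $\mathrm{Gap}(2,\gamma)$ is NP-hard if Khot's Unique Games Conjecture \cite{Khot} holds. The conjecture says that, for all $\eta,\delta\in(0,\frac12)$, there is a fixed alphabet over which it is NP-hard to distinguish unique games of value at least $1-\eta$ from those of value at most $\delta$. This statement is the Unique Games Theorem of \cite{UGT}. We use it only in part (b) below and in the remark that follows.

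\begin{theorem}
\label{th:main}
Let $\varepsilon>0$ be a small constant, and let $M$ range over permutation matrices, with $n$ denoting the size of $M$.
\begin{enumerate}
\item[(a)] It is NP-hard to distinguish $d^*(M)\ge(2-\varepsilon)n$ from $d^*(M)\le(1+\varepsilon)n$.
\item[(b)] Given the Unique Games Theorem, it is NP-hard to distinguish $d^*(M)\ge(4-\varepsilon)n$ from $d^*(M)\le(1+\varepsilon)n$. Consequently, unless P = NP, the best constant ratio achievable in polynomial time on permutation matrices is exactly $4$, and LCL achieves it.
\end{enumerate}
\end{theorem}
\begin{proof}
For $k\ge2$, a graph of the first kind has $\beta(G)\ge2/k-2\gamma$, and a graph of the second kind has $\beta(G)\le2\gamma$. Take $\gamma=\varepsilon/16$ and apply Theorem~\ref{th:red} with $\varepsilon/2$. We get $d^*(M)\ge(8/k-\varepsilon)n$ in the first case and $d^*(M)\le(1+\varepsilon)n$ in the second. Taking $k=4$ gives (a), and taking $k=2$ gives the gap in (b). As $\varepsilon$ is arbitrarily small, this gap excludes every constant ratio below $4$. Lemma~\ref{lem:lcl} gives the ratio $4$. \qed
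\end{proof}

\begin{remark}
By Lemma~\ref{lem:lcl}, the threshold in (b) is also $4$ for the larger class of matrices with at most one $1$ per line. If diagonal pairs are not counted, the threshold becomes $2$. Indeed, a solid square then has $2L(L-1)$ pairs, the upper bound of Theorem~\ref{th:red} still holds, and a single line has $n-1$ pairs out of at most $2(n-1)$.
\end{remark}

\section{The LCL heuristic on random matrices}
\label{sec:rand}

We now consider the model used in the experiments of \cite{WP}. The matrix $M$ has size $p\times p$, and its entries are independently equal to $1$ with probability $r$. Let $\nu=rp^2$ be the expected number of ones, and let $d_{\mathrm{LCL}}(M)$ be the density returned by LCL.

\begin{theorem}
\label{th:rand}
For all $p$ and $r$ with $\nu\ge2$, both $\mathbb E\,d^*(M)$ and $\mathbb E\,d_{\mathrm{LCL}}(M)$ are within absolute constant factors of
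\[
\begin{cases}
\nu & \text{if } \nu\le p^{1/2},\\
\nu^{1/2}p^{1/4} & \text{if } p^{1/2}\le\nu\le p^{3/2},\\
\nu^2/p^2 & \text{if } \nu\ge p^{3/2}.
\end{cases}
\]
In particular, $\mathbb E\,d^*(M)=O(\mathbb E\,d_{\mathrm{LCL}}(M))$, uniformly in $p$ and $r$.
\end{theorem}
\begin{proof}
Put $\tau=r\sqrt p$. The claimed order is that of $\min(\nu,p\sqrt\tau)+p\tau^2$. Let $\theta(k)$ be the probability that $k\ge2$ given entries contain at least two ones. Then
\begin{equation}
\label{eq:theta}
\tfrac1{16}\min(1,kr)^2\le\theta(k)\le\min(1,kr)^2.
\end{equation}
The upper bound is a union bound. For the lower bound, split the entries into two sets of size at least $k/3$. Each set contains a one with probability at least $1-e^{-kr/3}\ge\frac14\min(1,kr)$.

An \emph{$a$-strip} is a set of lines, or of columns, with indices $\range{ia+1}{(i+1)a}\subseteq\range{1}{p}$ for an integer $i$. A contraction \emph{merges} a strip if the strip lies in one group. An \emph{$(a,b)$-tile} is the intersection of an $a$-strip of lines and a $b$-strip of columns. A tile is \emph{merged} if both its strips are, and \emph{blocked} if it contains at least two ones. A valid contraction merges no blocked tile.

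\paragraph{Upper bound on the optimum.}
Since $\mathbb E\,d^*(M)\le4\nu$, it suffices to prove that $\mathbb E\,d^*(M)=O(p\sqrt\tau+p\tau^2)$. The \emph{halo} of an $(a,b)$-tile is obtained by extending it by $8a$ lines and $8b$ columns on each side, within $M$. The tile is \emph{active} if its halo contains at least two ones. Let $Z_{a,b}$ be the maximum, over valid contractions, of the number of active merged $(a,b)$-tiles.

Consider two ones that become neighbors, and let $\Delta$ be the distance between their lines in $M$. Let $a\in\{1,2,4,\dots\}$ be minimal with $\Delta<8a$. The $\Delta+1$ lines from one to the other meet at most two groups, and $\Delta\ge4a$ if $a\ge2$. So these lines contain a merged $a$-strip. In the same way we find a merged $b$-strip of columns. The resulting tile is active, and both ones end up among the $3\times3$ entries centered at the image of the tile. Each tile is thus obtained from at most $\binom92=36$ pairs, and
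\[
d^*(M)\le36\sum_{a,b}Z_{a,b},
\]
where $a$ and $b$ range over the powers of two up to $p$. By symmetry, it suffices to treat $a\ge b$. We bound $\mathbb E\,Z_{a,b}$ in two ways.

First, an $a$-strip of lines can be merged only if no column has two ones in it. Let $\rho_a$ be the probability of this event. For $a\ge2$, \eqref{eq:theta} and $a\tau\le p^{3/2}$ give
\[
\rho_a\le\exp\big(-\min(p,a^2\tau^2)/16\big)=O\big((1+a\tau)^{-2}\big).
\]
This event is decreasing, while being active is increasing. By Harris's inequality \cite{Harris}, two such events are negatively correlated under a product measure. Hence
\begin{equation}
\label{eq:first}
\mathbb E\,Z_{a,b}\le\frac{p^2}{ab}\,(289\,abr)^2\rho_a=O(p\tau^2ab\,\rho_a).
\end{equation}

Second, let $a\ge2$. By \eqref{eq:theta}, a tile conditioned on being active is blocked with probability at least an absolute constant $\kappa>0$. Split the tiles into $17^2$ classes according to the positions of their two strips modulo $17$. Within a class, the halos are disjoint and therefore independent. Fix a class, a set of strips of lines and a set of strips of columns. The probability that the corresponding tiles of the class include at least $t$ active ones and no blocked one is at most $(1-\kappa)^t$. There are at most $2^{p/a+p/b}\le4^{p/b}$ choices for the two sets. So $\Pr(Z_{a,b}\ge289\,t)\le289\cdot4^{p/b}(1-\kappa)^t$, and
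\begin{equation}
\label{eq:second}
\mathbb E\,Z_{a,b}=O(p/b).
\end{equation}

For $x,y>0$, the sum of $\min(xb,y/b)$ over the powers of two $b$ is at most $4\sqrt{xy}$. Thus, for $a\ge2$, \eqref{eq:first} and \eqref{eq:second} give
\[
\sum_{b\le a}\mathbb E\,Z_{a,b}=O\big(p\tau\sqrt{a\rho_a}\big)=O\Big(p\sqrt\tau\cdot\frac{\sqrt{a\tau}}{1+a\tau}\Big).
\]
The last fraction decreases geometrically on both sides of $a=1/\tau$, so its sum over $a$ is $O(1)$. The remaining term $\mathbb E\,Z_{1,1}$ is $O(p\tau^2)$ by \eqref{eq:first}.

\paragraph{Lower bound for LCL.}
Valid contractions preserve neighbor pairs, so
\begin{equation}
\label{eq:init}
\mathbb E\,d_{\mathrm{LCL}}(M)\ge2p(p-1)r^2\ge p\tau^2.
\end{equation}
Let $p'\times q'$ be the size of the result of the first run of LCL. No further contraction is valid, so any two consecutive lines contain a vertical neighbor pair, and any two consecutive columns contain a horizontal one. As in \cite[Lemma~1]{WP}, this gives $d_{\mathrm{LCL}}(M)\ge p'+q'-2$.

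Let $\Gamma\ge8$ be a large absolute constant, and set
\[
p_0=\Gamma^2+3p\tau,\qquad q_0=\frac{\nu}{\Gamma\sqrt{p_0}}.
\]
Since $\nu=\tau p^{3/2}$, we have $q_0=\Theta(\min(\nu,p\sqrt\tau))$ and $q_0\le p\sqrt\tau/\Gamma$. It remains to prove that $\mathbb E\,d_{\mathrm{LCL}}(M)=\Omega(q_0)$.

Suppose first that $q_0<p_0$, that is, $\nu<\Gamma p_0^{3/2}$. If $p\tau\le1$, then $q_0=O(1)$. By \eqref{eq:theta}, $M$ has at least two ones with probability at least $1/16$, and LCL then has density at least $1$. If $p\tau>1$, then $\tau p^{3/2}=O((p\tau)^{3/2})$, so $\tau=\Omega(1)$ and \eqref{eq:init} suffices. From now on we assume that $q_0\ge p_0$. This implies $\tau<1$ and $q_0\le p/8$.

We show that $p'\le p_0$ with probability at least $1/2$. Split the lines into consecutive sets of $\lceil1/\tau\rceil$ lines, the last one possibly smaller. Each of the $p'-1$ line contractions refused by LCL is witnessed by two ones in a common column, one in the current line and one in the group being formed. The intervals of lines spanned by these witnesses have disjoint interiors. So at most $p\tau$ witnesses cross a boundary between our sets. The expected number of pairs of ones in the same column and the same set is at most $p^2r^2/(2\tau)=p\tau/2$. Hence $\mathbb E(p'-1)\le\frac32p\tau$, and Markov's inequality proves the claim.

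Now let $a=\lfloor p/(4p_0)\rfloor$ and $b=\lfloor p/(4q_0)\rfloor$, so that $a\ge b\ge2$. A contraction with at most $p_0$ lines and at most $q_0$ columns merges at least $3p_0$ of the at most $8p_0$ $a$-strips of lines. It also merges at least $3q_0$ of the at most $8q_0$ $b$-strips of columns. Since $abr\ge\nu/(64p_0q_0)$, \eqref{eq:theta} gives
\[
p_0q_0\,\theta(ab)\ge\frac1{16}\min\Big(p_0q_0,\ \frac{\nu^2}{2^{12}p_0q_0}\Big)\ge2^{-16}\,\Gamma^2q_0.
\]
By a union bound over the sets of merged strips, the probability that some such contraction is valid is at most $2^{16q_0}\exp(-9\cdot2^{-16}\Gamma^2q_0)$. This is at most $1/4$ if $\Gamma$ is large. So with probability at least $1/4$ we have $q'>q_0$, and then $d_{\mathrm{LCL}}(M)\ge q_0-1\ge q_0/2$. \qed
\end{proof}

\section{Conclusion}

For points in general position, the setting of the wind-farm application, we have determined the approximation threshold of MMC. Given the Unique Games Theorem and unless P = NP, no polynomial algorithm has a better constant ratio than the one that aligns all the points. On random square matrices, the expected optimum has three regimes, and LCL is within a constant factor of it in all of them. This accounts in part for the experiments of \cite{WP}.

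Some questions remain. Theorems~\ref{th:low} and~\ref{th:excess} place the density that can always be gained over a single line between $\Omega(n^{1/4})$ and $O(n^{0.993})$, and we do not know the right exponent. We also do not know whether Theorem~\ref{th:main}(b) has a proof that avoids unique games. Finally, the constant in Theorem~\ref{th:rand} is far from the ratios observed in practice, and the two greedy heuristics of \cite{WP} remain to be analyzed in the same model.

\end{document}
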